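\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\first}{first}
\DeclareMathOperator{\best}{best}
\DeclareMathOperator{\opt}{opt}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Approximation thresholds for profile-based optimal\\ stable matchings in the Roommates problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simola and Manlove proved that first-choice-maximal, rank-maximal and generous stable matchings are NP-hard to find in the roommates problem, even with preference lists of length at most 3. Assuming $\mathrm{P}\neq\mathrm{NP}$, we determine the best exponent of $n$ in the approximation ratio of each problem, for every bound on the list length. Instances have $n$ agents, strict preferences and mutual acceptability, and admit a stable matching. Profiles are compared through their partial sums.

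For lists of length at most 3, the number of first choices can be approximated within $2\sqrt n$, and is NP-hard to approximate within $n^{1/2-\varepsilon}$. For lists of length at most 4, it is NP-hard to approximate within $n^{1-\varepsilon}$. The same bounds hold for rank-maximal matchings and for the number of agents who get their best stable partner. With the number of first choices as the parameter, the first-choice problem is fixed-parameter tractable for length 3 and W[1]-hard for length 4.

Generous matchings can be approximated within 2 for lists of length at most 4, and within $\sqrt{2n}$ for arbitrary lists. The ratio $n^{1/2-\varepsilon}$ is NP-hard to achieve for lists of length at most 5.
\end{abstract}

\section{Introduction}

An instance of the Stable Roommates problem with Incomplete lists (SRI) consists of agents who are to be paired, each of whom strictly ranks the agents they would accept. A matching is stable if no two agents would both gain by pairing up with one another instead. As is usual, we take acceptability to be mutual. We consider instances that have a stable matching, and write $n$ for the number of agents.

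Stable matchings can be compared by their profiles, which record how many agents get their first choice, their second choice and so on. The problem FC-SRI asks for as many first choices as possible. Rank-maximal SRI maximises the whole profile lexicographically from the top, and generous SRI minimises it lexicographically from the bottom.

In applications agents often rank only a few others. Simola and Manlove \cite{SM} proved that all three problems are NP-hard for lists of length at most 3. They also ruled out constant-factor approximation of FC-SRI, by a reduction with unbounded lists. They left three questions about approximation open.
\begin{enumerate}
\item Is FC-SRI still inapproximable within every constant when the lists have bounded length?
\item Does it help to count the agents who get their best stable partner, so that unattainable first choices play no part? We call this problem BSP-SRI.
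\item Can generous SRI be approximated, for example in all partial sums of the reverse profile?
\end{enumerate}

We answer all three. The NP-hardness of FC-SRI and rank-maximal SRI for lists of length at most 3 strengthens to NP-hardness of approximation within $n^{1/2-\varepsilon}$. With a fourth entry in the lists, the factor becomes $n^{1-\varepsilon}$. Every acceptable pair in our instances belongs to a stable matching, so both bounds apply to BSP-SRI too.

The exponent $1/2$ is optimal because of a structural property of lists of length at most 3. If $s$ agents can each get their first choice in some stable matching, then one stable matching gives first choices to at least $\sqrt s/2$ agents, and we can find it in polynomial time. The same analysis shows that such an instance has at most $16^{K}$ stable matchings if none of them has more than $K$ first choices. This gives a fixed-parameter algorithm for length 3, whereas we prove W[1]-hardness for length 4.

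For generous SRI the jump occurs between lengths 4 and 5. Table~\ref{tab:results} collects the ratios.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{FC, BSP and rank-maximal} & \multicolumn{2}{c|}{generous}\\
bound on list length & achievable & NP-hard & achievable & NP-hard\\
\hline
2 & 1 & -- & 1 & --\\
3 & $2\sqrt n$ & $n^{1/2-\varepsilon}$ & 2 & 1 \cite{SM}\\
4 & $n$ & $n^{1-\varepsilon}$ & 2 & 1 \cite{SM}\\
5 or more, or none & $n$ & $n^{1-\varepsilon}$ & $\sqrt{2n}$ & $n^{1/2-\varepsilon}$\\
\hline
\end{tabular}
\caption{Approximation ratios in the sense of Definition~\ref{def:approx}, for any fixed $\varepsilon>0$. The achievable ratios $1$ and $n$ are elementary. The remaining uncited entries are Theorems~\ref{thm:fchard}, \ref{thm:genhard}, \ref{thm:sqrt} and~\ref{thm:genalg}.}\label{tab:results}
\end{table}

Section~\ref{sec:background} reviews earlier work and fixes the definitions. The reductions are in Section~\ref{sec:hard} and the algorithms in Section~\ref{sec:alg}. Section~\ref{sec:future} lists some remaining questions.

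\section{Background}\label{sec:background}

\subsection{Stable Roommates problem}

The problem goes back to Gale and Shapley \cite{GS}, who gave an instance without a stable matching. Irving's algorithm \cite{Irving} decides in polynomial time whether one exists, and finds one if so. Gusfield and Irving \cite{GI} treat incomplete lists and describe the set of all stable matchings by means of rotations. Fleiner, Irving and Manlove \cite{FIM} showed how to find a stable matching that avoids a given set of pairs, or to report that there is none, in polynomial time.

\subsection{NP-hardness results and approximability}

Minimising the sum of the ranks, known as egalitarian SRI, is NP-hard \cite{Feder92} and 2-approximable \cite{Feder94,GP}. Cseh, Irving and Manlove \cite{CIM} proved that it is NP-hard for lists of length at most 3.

Cooper \cite{Cooper} proved that FC-SRI, rank-maximal SRI and generous SRI are NP-hard. The closest work to ours is that of Simola and Manlove \cite{SM}. In their reduction for FC-SRI with short lists, every stable matching gives first choices to a constant fraction of the agents, so it cannot yield more than a constant gap. Their reduction with unbounded lists proves W[1]-hardness. It uses six agents per vertex of an independent set instance, and so gives hardness within $n^{1-\varepsilon}$ for unbounded lists when combined with \cite{Zuckerman}. For generous SRI they approximate the leading nonzero entry of the reverse profile within 2.

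Glitzner and Manlove \cite{GM} carried hardness and approximation results of this kind over to stable partitions, and left the approximation of rank-maximal and generous profiles open. Cheng and Rosenbaum \cite{CR} gave a fixed-parameter algorithm for optimal stable matchings, whose parameter measures the distance from a marriage instance. We know of no earlier superconstant lower bound for FC-SRI with bounded lists.

\subsection{Formal definitions}

\subsubsection{General terminology}

\begin{definition}
In an instance $I$ of SRI, each of $n$ agents has a strictly ordered list of other agents, and $a$ lists $b$ exactly when $b$ lists $a$. Such a pair is \emph{acceptable}. The position of $b$ in the list of $a$ is $\rank(a,b)$, and the agent in position 1 is $\first(a)$. A \emph{matching} $M$ is a set of disjoint acceptable pairs. We write $M(a)$ for the partner of $a$, and $\rank_M(a)$ for $\rank(a,M(a))$.
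\end{definition}

\begin{definition}
An acceptable pair \emph{blocks} $M$ if each member is unmatched or prefers the other member to their partner. The matching is \emph{stable} if no pair blocks it. A \emph{stable partner} of $a$ is a partner of $a$ in some stable matching.
\end{definition}

All stable matchings of $I$ match the same set $A^*$ of agents \cite[Theorem 4.5.2]{GI}. From now on every instance has a stable matching, and $A^*\neq\emptyset$.

\begin{definition}
For a stable matching $M$, let $p_j(M)$ be the number of agents $a\in A^*$ with $\rank_M(a)=j$. The \emph{profile} of $M$ is $\langle p_1(M),\dots,p_n(M)\rangle$. Its partial sums are
\[P_j(M)=\sum_{i\le j}p_i(M)\qquad\text{and}\qquad T_j(M)=\sum_{i\ge j}p_i(M).\]
Let $\best(M)$ be the number of agents matched in $M$ to their most preferred stable partner.
\end{definition}

\subsubsection{Optimality criteria}

\begin{definition}
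Each of the following problems asks for a stable matching $M$. \emph{FC-SRI} maximises $p_1(M)$, and we denote the maximum by $\opt(I)$. \emph{BSP-SRI} maximises $\best(M)$. \emph{Rank-maximal SRI} maximises the profile lexicographically. \emph{Generous SRI} minimises the reverse profile $\langle p_n(M),\dots,p_1(M)\rangle$ lexicographically.
\end{definition}

\begin{definition}\label{def:approx}
Let $M^*$ be optimal for the problem in question. A stable matching $M$ is a \emph{$c$-approximation}
\begin{itemize}
\item for FC-SRI if $p_1(M)\ge p_1(M^*)/c$, and for BSP-SRI if $\best(M)\ge\best(M^*)/c$;
\item for rank-maximal SRI if $P_j(M)\ge P_j(M^*)/c$ for every $j$;
\item for generous SRI if $T_j(M)\le c\,T_j(M^*)$ for every $j$.
\end{itemize}
Approximation algorithms are required to run in polynomial time.
\end{definition}

The condition for generous SRI is the one suggested in the conclusion of \cite{SM}, read as a bound on every prefix sum of the reverse profile. The condition for rank-maximal SRI is its mirror image. Our lower bounds for rank-maximal SRI use only $j=1$, so they apply to any measure that controls the number of first choices.

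\subsection{Known results that we use}

The next two lemmas are standard parts of the structure theory in \cite{GI,Feder92}. We include the short proofs. An agent is \emph{better off} in $M'$ than in $M$ if they prefer their partner in $M'$, and \emph{worse off} if they prefer their partner in $M$.

\begin{lemma}\label{lem:opposite}
Let $M$ and $M'$ be stable and let $\{a,b\}\in M\setminus M'$. Then one of $a,b$ is better off in $M'$ and the other is worse off.
\end{lemma}

\begin{proof}
Let $D$ be the set of agents whose partners in $M$ and $M'$ differ. Both $M\setminus M'$ and $M'\setminus M$ partition $D$ into pairs. Each pair of $M\setminus M'$ has a member who is better off in $M'$, since it does not block $M'$. Likewise each pair of $M'\setminus M$ has a member who is worse off in $M'$. So exactly half of $D$ is better off, one agent from each pair.
\end{proof}

\begin{definition}
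A \emph{demand of level $j$} is a pair $(a,j)$ with $a\in A^*$ and $1\le j\le n$. A stable matching $M$ \emph{meets} it if $\rank_M(a)<j$. A set of demands is \emph{feasible} if some stable matching meets all of them.
\end{definition}

\begin{lemma}\label{lem:demands}
We can test a set $Z$ of demands for feasibility in polynomial time, and find a stable matching that meets it if there is one. Moreover, $Z$ is feasible whenever all its subsets of size at most 2 are.
\end{lemma}

\begin{proof}
For the first statement, forbid each pair $\{a,b\}$ with $(a,j)\in Z$ and $\rank(a,b)\ge j$, and apply \cite{FIM}.

Given stable matchings $M_1,M_2,M_3$, assign to each $a\in A^*$ the median of their three partners, counted with multiplicity. Suppose this is $b=M_1(a)$. By Lemma~\ref{lem:opposite}, $a$ is better off in $M_i$ than in $M_1$ exactly when $b$ is worse off, and vice versa. Hence $a$ is the median partner of $b$, and we have a matching. If a pair blocked it, each member would want the other in at least two of the three matchings, so the pair would block one of them. Thus the median is stable.

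Now use induction on $|Z|\ge3$. Take distinct $z_1,z_2,z_3\in Z$ and let $M_i$ meet $Z\setminus\{z_i\}$. Every demand in $Z$ is met by at least two of these matchings, and therefore by their median.
\end{proof}

We write $\alpha(G)$ for the size of a largest independent set of a graph $G$. Deciding whether $\alpha(G)\ge K$ is NP-complete \cite{Karp}, and W[1]-hard with parameter $K$ \cite{DF}. We also need the following two results.

\begin{lemma}[Zuckerman \cite{Zuckerman}]\label{lem:zuck}
For every $\delta>0$, it is NP-hard to approximate a maximum independent set of an $m$-vertex graph within $m^{1-\delta}$.
\end{lemma}

\begin{lemma}[Nemhauser and Trotter \cite{NT}]\label{lem:nt}
In a graph with nonnegative integer vertex weights, we can find in polynomial time a vertex cover that has at most twice the minimum weight and contains some minimum-weight vertex cover.
\end{lemma}

The cover in Lemma~\ref{lem:nt} is the support of an optimal half-integral solution of the usual linear program. Loops are allowed: a looped vertex lies in every cover, so we remove it first and add it back afterwards.

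\section{NP-hardness proofs}\label{sec:hard}

We use two constructions. The first gives the inapproximability of first choices. The second extends a gadget from \cite{SM}, and is used for generous SRI and for W[1]-hardness.

\subsection{FC-SRI, BSP-SRI and rank-maximal SRI with short preference lists}

\begin{theorem}\label{thm:fchard}
Let $\varepsilon>0$. Each of FC-SRI, BSP-SRI and rank-maximal SRI is NP-hard to approximate
\begin{enumerate}
\item[(a)] within $n^{1/2-\varepsilon}$ when every list has length 3;
\item[(b)] within $n^{1-\varepsilon}$ when every list has length 4.
\end{enumerate}
This holds even if every acceptable pair belongs to some stable matching.
\end{theorem}

The reduction has an integer parameter $t\ge1$. Part (a) uses $t=1$. For part (b) we work with $t$-tuples of vertices, as in the usual amplification of independent set by graph products \cite{BS}. The product graph has too many edges for us to spend an agent on each, so we let one cycle of agents enforce a whole complete bipartite set of conflicts.

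Let $G$ be a graph with $m$ vertices. Form $H$ from two disjoint copies of $G$ by adding all edges between the copies. Every degree in $H$ lies between $m$ and $2m$. Every independent set of $H$ lies within one copy, so $\alpha(H)=\alpha(G)$.

The agents of our instance $I_t$ are the quadruples
\[(\tau,i,e,h),\qquad \tau\in V(H)^t,\quad 1\le i\le t,\quad e\in E(H)\text{ incident with }\tau_i,\quad h\in\mathbb Z_3.\]
We partition them in two ways.
\begin{itemize}
\item The \emph{group} of $\tau$ consists of the agents with first coordinate $\tau$. It has between $3tm$ and $6tm$ members. Let $\sigma$ be a permutation of the agents whose cycles are the groups and which always increases $h$ by 1. To obtain it, list the pairs $(i,e)$ of a group in any order and run through $h=0,1,2$ for each in turn.
\item The \emph{ring} of $(i,e,h)$ consists of the agents with these last three coordinates. If $e=\{u,v\}$, the ring has two \emph{sides}, given by $\tau_i=u$ and $\tau_i=v$. Each side has $(2m)^{t-1}$ members. Let $\lambda$ be a permutation of the agents whose cycles are the rings and which always changes side.
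\end{itemize}
Put $\varphi(a)=\lambda(\sigma(a))$. The preference list of agent $a$ is
\[a:\quad \varphi(a)\quad \lambda(a)\quad \lambda^{-1}(a)\quad \varphi^{-1}(a).\]
For $t=1$ the rings have size 2. The two middle entries then coincide and are listed once. For $t\ge2$ the rings have size at least 4 and these entries differ. If $a$ has last coordinate $h$, the four entries have last coordinates $h+1,h,h,h-1$, so there are no other repetitions. Nobody lists themselves, and acceptability is mutual. Thus the lists have length 3 for $t=1$ and length 4 for $t\ge2$, and
\begin{equation}\label{eq:size}
n\le 6tm(2m)^t.
\end{equation}

\begin{claim}\label{cl:forward}
If $S_1,\dots,S_t$ are independent sets of $H$, then $I_t$ has a stable matching that matches every agent and gives first choices to all members of the groups of the tuples in $S_1\times\dots\times S_t$. Moreover, every acceptable pair belongs to some stable matching.
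\end{claim}

\begin{proof}
For each $i$ and each edge $e$, choose an end $o(i,e)$ of $e$. If $e$ has an end in $S_i$, it has only one, and we choose that end. Call the agent $(\tau,i,e,h)$ \emph{high} if $\tau_i=o(i,e)$, and \emph{low} otherwise. The high agents form one side of each ring, so $\lambda$ maps them bijectively to the low agents.

Call the groups of the tuples in $S_1\times\dots\times S_t$ \emph{selected}. All their members are high. Let $\sigma'$ agree with $\sigma$ on the selected groups and fix all other agents. Then $\sigma'$ permutes the high agents. Pairing each high agent $a$ with $\lambda(\sigma'(a))$ therefore matches everybody. Members of selected groups get their first choice, and the other high agents get their second choice.

Every acceptable pair has the form $\{a,\varphi(a)\}$ or $\{a,\lambda(a)\}$. A pair of the first kind does not block, because $\varphi(a)$ is matched and ranks $a$ last. A pair of the second kind contains a high agent. That agent has their first or second choice and ranks the other member second or third, so this pair does not block either.

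Finally, let $a=(\tau,i,e,h)$. Our matching contains $\{a,\varphi(a)\}$ if we take $S_j=\{\tau_j\}$ for all $j$. It contains $\{a,\lambda(a)\}$ if we take every $S_j$ empty and $o(i,e)=\tau_i$.
\end{proof}

\begin{claim}\label{cl:backward}
Let $M$ be a stable matching of $I_t$ and let $X$ be the set of agents who get their first choice. Then $X$ is a union of groups. For each $i$, the set
\[S_i=\{\tau_i:\text{the group of $\tau$ is contained in }X\}\]
is independent in $H$.
\end{claim}

\begin{proof}
By Claim~\ref{cl:forward}, $A^*$ contains every agent. Let $a\in X$. Then $\varphi(a)$ has their last choice, and prefers $\lambda^{-1}(\varphi(a))=\sigma(a)$. By stability, $\sigma(a)$ has a better partner than $\varphi(a)$. But $\varphi(a)=\lambda(\sigma(a))$ is the second choice of $\sigma(a)$, so $\sigma(a)\in X$. Hence $X$ is a union of groups. In particular $\sigma^{-1}(a)\in X$, and since $\lambda(a)=\varphi(\sigma^{-1}(a))$ we obtain
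\begin{equation}\label{eq:last}
a\in X\quad\Longrightarrow\quad\lambda(a)\text{ has their last choice.}
\end{equation}

Suppose that $S_i$ contains both ends of an edge $e$. Then $X$ meets both sides of the ring of $(i,e,0)$. For $t=1$ this ring is a pair $\{a,\lambda(a)\}$, contradicting \eqref{eq:last}.

For $t\ge2$, let $Y\supseteq X$ be the set of agents who get their first or second choice, and let $a\in Y$. If $a$ has their second choice, then $\lambda(a)$ has their third. If $a$ has their first choice, then $\lambda(a)$ has their fourth by \eqref{eq:last}. In both cases $\lambda(a)\notin Y$, and $\lambda(a)$ prefers $\lambda^2(a)$ to their partner. The agent $\lambda^2(a)$ ranks $\lambda(a)$ third, so stability forces $\lambda^2(a)\in Y$. Repeating this around the ring shows that the side opposite to $a$ has no member of $Y$. This is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fchard}]
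We may assume $\varepsilon<1/2$. For fixed $t$, we can build $I_t$ in polynomial time. Every first choice is a stable partner, so $\best(M)=p_1(M)$ for all stable $M$. Hence a $c$-approximation $M$ for any of the three problems satisfies $p_1(M)\ge\opt(I_t)/c$.

Claim~\ref{cl:forward} gives $\opt(I_t)\ge3tm\,\alpha(G)^t$. Compute the sets $S_i$ of Claim~\ref{cl:backward} from $M$, and let $s$ be the largest of their sizes. This gives us an independent set of $G$ of size $s$. At most $s^t$ groups lie in $X$, so $p_1(M)\le6tm\,s^t$. Therefore
\[\alpha(G)\le(2c)^{1/t}\,s.\]
By \eqref{eq:size}, $n=O(m^{t+1})$. For (a), take $t=1$ and $c=n^{1/2-\varepsilon}$, so that $(2c)^{1/t}=O(m^{1-2\varepsilon})$. For (b), take $t=\lceil1/\varepsilon\rceil$ and $c=n^{1-\varepsilon}$, so that
\[(2c)^{1/t}=O\big(m^{(1+1/t)(1-\varepsilon)}\big)=O\big(m^{1-\varepsilon^2}\big).\]
Both ratios are NP-hard to achieve by Lemma~\ref{lem:zuck}.
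\end{proof}

\subsection{Generous SRI with short preference lists}

\begin{theorem}\label{thm:genhard}
For every $\varepsilon>0$, generous SRI is NP-hard to approximate within $n^{1/2-\varepsilon}$, even when the lists have length at most 5.
\end{theorem}

Simola and Manlove \cite{SM} represent a vertex of a cubic graph by a cycle of eight agents, whose ranks are adjusted by dummy pairs. We use their gadget with variable cycle lengths and ranks.

Let $G$ be a graph. For each vertex $u$ choose an integer $\ell_u\ge\max\{2,\deg u\}$ and integers $r_u^1,\dots,r_u^{\ell_u}\ge2$. The \emph{cycle instance} has the following agents for each $u$, with indices $i$ taken modulo $\ell_u$:
\begin{align*}
x_u^i&:\quad y_u^i\quad[\text{at most one linked agent}]\quad y_u^{i-1}\\
y_u^i&:\quad x_u^{i+1}\quad[r_u^i-2\text{ fillers}]\quad x_u^i
\end{align*}
For each edge $\{u,v\}$ we link one $x$-agent of $u$ with one $x$-agent of $v$, using no agent twice. Each filler $w$ of $y_u^i$ is a new agent with a new companion $w'$. The list of $w$ is $w',y_u^i$, and $w'$ lists only $w$.

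For $C\subseteq V(G)$, let $M_C$ consist of all pairs $\{w,w'\}$, the pairs $\{x_u^i,y_u^i\}$ for $u\in C$, and the pairs $\{y_u^i,x_u^{i+1}\}$ for $u\notin C$. Fillers and companions get rank 1. If $u\in C$, then $x_u^i$ gets rank 1 and $y_u^i$ gets rank $r_u^i$. If $u\notin C$, then its $y$-agents get rank 1, its $\deg u$ linked $x$-agents get rank 3, and its other $x$-agents get rank 2.

\begin{claim}\label{cl:cycle}
The stable matchings of the cycle instance are exactly the matchings $M_C$ where $C$ is a vertex cover of $G$.
\end{claim}

\begin{proof}
A stable matching contains each pair $\{w,w'\}$, as these agents rank each other first. It matches every $y_u^i$, who is the first choice of $x_u^i$. So the $y$-agents of $u$ are matched to all the $x$-agents of $u$. An even cycle has two perfect matchings, and hence the matching is $M_C$ for some $C$.

Now let $C$ be arbitrary. Everybody is matched in $M_C$, and no filler is in a blocking pair. A pair on a cycle does not block, because one member ranks the other last. The linked pair of an edge $\{u,v\}$ blocks exactly when $u,v\notin C$.
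\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:genhard}]
Assume $\varepsilon<1/2$. Let $G$ have $m\ge2$ vertices and let $1\le K\le m$. We use an approximation to decide whether $\alpha(G)\ge K$.

Form $G'$ by adding two vertices $v$ and $v'$ to $G$ and joining $v$ to every other vertex, including $v'$. Then $G'$ has at most $m^2$ edges. Put $W=m^{\lceil2/\varepsilon\rceil}\ge m^4$, and take the cycle instance of $G'$ with these parameters:
\begin{itemize}
\item for $u\in V(G)$, let $\ell_u=m$, $r_u^1=5$ and $r_u^i=2$ for the other indices;
\item let $\ell_v=W$, with $r_v^i=5$ for $K-1$ indices and $r_v^i=4$ for the others;
\item let $\ell_{v'}=W^2$, with every $r_{v'}^i=3$.
\end{itemize}
The lists have length at most 5, and $n\le m(2m+6)+8W+4W^2\le6W^2$. Since $W^{2\varepsilon}\ge m^4>3m$, the ratio $c=n^{1/2-\varepsilon}$ satisfies
\[c\le3W^{1-2\varepsilon}<W/m\le W/2.\]

The only vertex cover of $G'$ without $v$ is $C_0=V(G)\cup\{v'\}$, and its matching has $p_5=m$ and $p_4=0$. A cover $C$ containing $v$ consists of $v$, any vertex cover of $G$, and possibly $v'$. Its matching has
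\[p_5=|C\cap V(G)|+K-1\qquad\text{and}\qquad p_4=W-K+1>0.\]
The least value of $p_5$ over these covers is $m-\alpha(G)+K-1$. Let $M_{C^*}$ be generous and let $M_C$ be a $c$-approximation.

Suppose $\alpha(G)<K$. Every cover containing $v$ then has $p_5\ge m$ and $p_4>0$, so $C^*=C_0$. Thus $T_4(M_C)\le cm<W$, which forces $v\notin C$.

Suppose $\alpha(G)\ge K$. Some cover containing $v$ then has $p_5<m$, so $v\in C^*$. Also $v'\notin C^*$, because removing $v'$ would preserve $p_5$ and $p_4$ and reduce $p_3$ by $W^2-1$. At most one agent of each linked pair gets rank 3, so
\[T_3(M_{C^*})\le m+W+m^2\le2W.\]
Thus $T_3(M_C)\le2cW<W^2$. This forces $v'\notin C$, and hence $v\in C$.

We conclude that $\alpha(G)\ge K$ if and only if $v\in C$.
\end{proof}

\subsection{W[1]-hardness of FC-SRI with short preference lists}

\begin{theorem}\label{thm:w1}
Deciding whether $\opt(I)\ge K$ is W[1]-hard with parameter $K$, even when the lists have length at most 4.
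\end{theorem}

\begin{proof}
As in \cite{SM}, we give most agents an unattainable first choice. Take the cycle instance of a graph $G$ with $\ell_u=\max\{2,\deg u\}$ and every $r_u^i=2$. It has no fillers, and its lists have length at most 3. For each agent $a$ other than the agents $y_u^1$, create four new agents with the lists
\[z_i:\quad z_{i+1}\quad z_{i+2}\quad z_{i+3}\qquad(i\in\mathbb Z_4).\]
Add $a$ at the end of the list of $z_0$, and add $z_0$ at the start of the list of $a$.

Each $z_i$ is the first choice of $z_{i-1}=z_{i+3}$, so a stable matching gives $z_i$ one of their first three choices. The four agents are therefore matched among themselves. If $z_i$ is paired with $z_{i+1}$, then $z_{i+2}$ is paired with $z_{i+3}$, and $\{z_{i+1},z_{i+3}\}$ blocks. Hence the pairs are $\{z_0,z_2\}$ and $\{z_1,z_3\}$. With these pairs all four agents get rank 2, and none of them is in a blocking pair.

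By Claim~\ref{cl:cycle}, the stable matchings are the matchings $M_C$ for vertex covers $C$, extended by these pairs. The agents who get their first choice are exactly the $y_u^1$ with $u\notin C$. So $\opt(I)=\alpha(G)$, and the reduction preserves the parameter.
\end{proof}

\section{Approximability results}\label{sec:alg}

Two cases of Table~\ref{tab:results} are elementary. If the lists have length at most 2, the acceptable pairs form disjoint paths and cycles. Each component has at most two matchings that cover exactly its agents in $A^*$, so all four problems can be solved component by component.

For arbitrary lists, use Lemma~\ref{lem:demands} to find a stable matching $M$ and an agent $a$ with $\rank_M(a)$ as small as possible. Then $\best(M)\ge1$, and $P_j(M)\ge1$ whenever some stable matching has $P_j\ge1$. So $M$ is an $n$-approximation for FC-SRI, BSP-SRI and rank-maximal SRI.

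\subsection{Approximability of first choices with lists of length at most 3}

Let $F$ be the set of agents who get their first choice in at least one stable matching.

\begin{theorem}\label{thm:sqrt}
If the lists have length at most 3, we can find in polynomial time stable matchings $M$ and $M'$ with
\[p_1(M)\ge\tfrac12\sqrt{|F|}\qquad\text{and}\qquad\best(M')\ge\tfrac12\sqrt{|A^*|}.\]
For such lists, FC-SRI, BSP-SRI and rank-maximal SRI have $2\sqrt n$-approximation algorithms.
\end{theorem}

We will split the relevant agents into classes whose members always get their first choices together. A large class gives a good matching immediately. If there are many classes, we obtain a good matching by a greedy choice. The lists have length at most 3 throughout this subsection.

\begin{claim}\label{cl:count}
Every stable matching $M$ satisfies $p_3(M)\le p_1(M)$.
\end{claim}

\begin{proof}
Count the ordered pairs $(a,b)$ in which $a$ is matched and prefers $b$ to $M(a)$. There are exactly $p_2(M)+2p_3(M)$ of them. In each, stability implies that $b$ is matched and ranks $a$ below $M(b)$. So there are at most $2p_1(M)+p_2(M)$ of them.
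\end{proof}

Using Lemma~\ref{lem:demands}, compute $F$ and, for each $a\in F$, a stable matching $M_a$ in which $a$ gets their first choice. Fix any stable matching $M_0$. Let $A_j$ be the set of agents with rank $j$ in $M_0$, and put
\[k=|A_1|,\qquad B=F\setminus A_1.\]
Claim~\ref{cl:count} gives $|A_3|\le k$. In this subsection and the next, better off and worse off refer to a comparison with $M_0$.

An agent $a\in B$ prefers $\first(a)$ to $M_0(a)$. Since $M_0$ is stable,
\begin{equation}\label{eq:cases}
\text{either }\first(a)\in A_1,\quad\text{or }\first(a)\in A_2\text{ and $a$ is the third choice of }\first(a).
\end{equation}
Call $a\in B$ \emph{regular} if both $\first(a)$ and $M_0(\first(a))$ lie in $A_2$. For regular $a$, define
\[\pi(a)=M_0(\first(a)).\]

\begin{claim}\label{cl:classes}
The arcs $a\to\pi(a)$ partition $B$ into at most $3k$ directed paths, possibly of one agent, and some directed cycles of at least two agents. In any stable matching, either all agents of such a path or cycle get their first choice, or none does.
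\end{claim}

\begin{proof}
Let $a$ be regular. By \eqref{eq:cases}, $a$ is the third choice of $M_0(\pi(a))$, so $\pi$ is injective. Also $\pi(a)\ne a$, because $a\notin A_1$. For every stable matching $M$,
\begin{align*}
M(a)=\first(a)&\iff\first(a)\text{ is worse off in }M\\
&\iff\pi(a)\text{ is better off in }M\\
&\iff\pi(a)\text{ gets their first choice in }M.
\end{align*}
The first step uses \eqref{eq:cases}, the second uses Lemma~\ref{lem:opposite}, and the third uses $\pi(a)\in A_2$. Taking $M=M_a$ shows that $\pi(a)\in B$. This proves everything except the bound on the number of paths.

Each path ends at an agent $a\in B$ who is not regular. At most $2k$ agents $a\in B$ have $\first(a)\in A_1$, since such an $a$ is the second or third choice of $\first(a)$. For any other $a\in B$, \eqref{eq:cases} shows that $\first(a)$ is worse off in $M_a$. By Lemma~\ref{lem:opposite}, $M_0(\first(a))$ is better off in $M_a$, and so is not in $A_1$. If $a$ is not regular, this leaves $M_0(\first(a))\in A_3$. This agent determines $a$ by \eqref{eq:cases}. Hence there are at most $2k+|A_3|\le3k$ paths.
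\end{proof}

We call these paths and cycles \emph{classes}, and let $q$ be the number of cycles. The exchange along a cycle in the next proof is the familiar elimination of a rotation \cite{GI}. What we need is that a cycle conflicts with no more cycles than it has agents.

\begin{claim}\label{cl:greedy}
We can find in polynomial time a stable matching $M_1$ with $p_1(M_1)\ge k+2q/3$.
\end{claim}

\begin{proof}
Let $D$ be a cycle. Since $\first(a)=M_0(\pi(a))$ on $D$, the map $\first$ is a bijection from $D$ to $M_0(D)$. Both sets lie in $A_2$. They are disjoint: for $a\in D$, the matching $M_a$ gives rank 1 to all of $D$ and rank 3 to all of $M_0(D)$.

Call two distinct cycles \emph{adjacent} if a pair of $M_0$ meets both. A cycle $D$ is adjacent to at most $|D|$ others. Choose an inclusion-maximal family $\mathcal D$ of pairwise nonadjacent cycles, and let $U$ be its union. By maximality, and since every cycle has at least two agents,
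\[q\le\sum_{D\in\mathcal D}(|D|+1)\le\tfrac32|U|.\]

The sets $U$ and $M_0(U)$ are disjoint, and $\first$ is a bijection between them. Obtain $M_1$ from $M_0$ by replacing the pairs $\{a,M_0(a)\}$ with the pairs $\{a,\first(a)\}$, for all $a\in U$. The agents of $U$ move from rank 2 to rank 1, those of $M_0(U)$ move from rank 2 to rank 3, and nobody else changes partner. Thus $p_1(M_1)=k+|U|\ge k+2q/3$.

It remains to check stability. A pair in $M_0\setminus M_1$ contains an agent of $U$, who now has their first choice, so it does not block. An acceptable pair $\{a,b\}\notin M_0$ has a matched member, say $a$, with $\rank_{M_0}(a)<\rank(a,b)$. No rank has increased by more than 1, so $\rank_{M_1}(a)\le\rank(a,b)$. This pair does not block either.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
Among $M_0$, $M_1$ and the matchings $M_a$, let $M$ maximise $p_1$ and let $M'$ maximise $\best$. Put $g=p_1(M)$ and $\beta=\best(M')$. Then $k\le g\le\beta$.

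By Claims~\ref{cl:classes} and~\ref{cl:greedy}, there are at most $3k+q\le3p_1(M_1)\le3g$ classes. Each class has at most $g$ agents, since $M_a$ gives first choices to the whole class of $a$. Therefore
\[|F|=k+|B|\le g+3g^2\le4g^2.\]

An agent of $A_2\setminus F$ has their best stable partner in $M_0$. Hence
\[|A^*\setminus F|\le|A_3|+|A_2\setminus F|\le|A_1|+|A_2\setminus F|\le\best(M_0)\le\beta,\]
and so $|A^*|\le2\beta+3\beta^2$. This is at most $4\beta^2$ unless $\beta=1$. In that case $|A^*|\le5$, and $|A^*|$ is even, so again $|A^*|\le4\beta^2$.

The optimal values of FC-SRI and BSP-SRI are at most $|F|\le n$ and $|A^*|\le n$ respectively, which gives the ratio $2\sqrt n$ for both. For rank-maximal SRI we output $M$. The case $j=1$ of Definition~\ref{def:approx} has just been shown. For $j\ge2$, Claim~\ref{cl:count} gives $P_j(M)\ge|A^*|/2$.
\end{proof}

Both lower bounds in Theorem~\ref{thm:sqrt} are best possible up to a constant factor, regardless of running time. Take the instance $I_1$ of Section~\ref{sec:hard} with $G$ complete. Then $|F|=|A^*|=n=6m(2m-1)$. By Claim~\ref{cl:backward}, every stable matching has $p_1=\best\le3(2m-1)\le\sqrt{3n}$.

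\subsection{Fixed-parameter tractability with lists of length at most 3}

Simola and Manlove \cite{SM} decide whether $\opt(I)\ge K$ in time $O(n^{K+2})$. For lists of length at most 3, the classes let us remove $K$ from the exponent of $n$. By Theorem~\ref{thm:w1}, this is impossible for length 4 unless $\mathrm{FPT}=\mathrm{W}[1]$.

\begin{theorem}\label{thm:fpt}
Let the lists of $I$ have length at most 3. We can decide whether $\opt(I)\ge K$ in time $16^Kn^{O(1)}$. Moreover, $I$ has at most $16^{\opt(I)}$ stable matchings, and they can be listed in time $16^{\opt(I)}n^{O(1)}$. In particular, rank-maximal and generous stable matchings can be found in the latter time.
\end{theorem}

\begin{proof}
For a stable matching $M$, record which classes get their first choices and which agents of $A_3$ get their second choices. This identifies every agent who is better off than in $M_0$, together with their partner. By Lemma~\ref{lem:opposite}, each pair of $M\setminus M_0$ contains such an agent, so the record determines $M\setminus M_0$. The other agents of $A^*$ keep their partners from $M_0$, so it determines $M$.

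By Claims~\ref{cl:classes} and~\ref{cl:greedy}, the number of possible records is at most
\[2^{3k+q}\cdot2^{|A_3|}\le2^{4k+q}\le16^{p_1(M_1)}\le16^{\opt(I)}.\]
For each record we test in polynomial time whether it describes a stable matching. For the decision problem, we answer yes if $p_1(M_1)\ge K$. Otherwise there are fewer than $16^K$ records, and we try them all.
\end{proof}

\subsection{Approximability of generous SRI}

The \emph{regret} of a stable matching is the largest rank that it gives to a matched agent. Let $R$ be the minimum regret, which we can compute by Lemma~\ref{lem:demands}. Let $T_j^*$ be the value of $T_j$ shared by all generous stable matchings. Then $T_j^*\ge1$ for $j\le R$, and $T_j^*=0$ for $j>R$.

\begin{theorem}\label{thm:genalg}
For lists of any length, we can find each of the following in polynomial time:
\begin{enumerate}
\item[(a)] a $\sqrt{2n}$-approximation for generous SRI;
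\item[(b)] a stable matching $M$ with $T_j(M)\le2T_j^*$ for all $j\le2$ and all $j\ge R-1$.
\end{enumerate}
In particular, generous SRI has a 2-approximation algorithm when $R\le4$, and hence when the lists have length at most 4.
\end{theorem}

The algorithm of \cite{SM} aims at the bound in (b) for $j\ge R$. Part (b) adds the level $R-1$. The instances of Theorem~\ref{thm:genhard} have $R\le5$, so the level $R-2$ cannot also be added unless $\mathrm P=\mathrm{NP}$.

We translate the problem into vertex cover. The translation is the known one for minimum-cost 2-SAT \cite{GP,MNRS}; see also \cite{Feder94}. The \emph{demand graph} has the demands as its vertices. Two demands are adjacent if no stable matching meets both, and a demand has a loop if no stable matching meets it. Let $C(M)$ be the set of demands that a stable matching $M$ does not meet. It is a vertex cover with exactly $T_j(M)$ demands of level $j$. Conversely, by Lemma~\ref{lem:demands}, from any vertex cover $C$ we can compute a stable matching $M$ with $C(M)\subseteq C$.

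\begin{claim}\label{cl:level}
Given a feasible set $Z$ of demands and a level $j$, we can find in polynomial time a stable matching $M$ that meets $Z$ and has $T_j(M)\le2T_j(N)$ for every stable matching $N$ that meets $Z$.
\end{claim}

\begin{proof}
Give weight $2n+1$ to the demands in $Z$, weight 1 to the other demands of level $j$, and weight 0 to the rest. If $N$ meets $Z$, then $C(N)$ has weight $T_j(N)\le n$. Lemma~\ref{lem:nt} gives a cover $C$ of weight at most $2T_j(N)\le2n$ for every such $N$. So $C$ is disjoint from $Z$, and any stable $M$ with $C(M)\subseteq C$ will do.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:genalg}]
(a) Apply Claim~\ref{cl:level}, with $Z$ the set of all demands of level $R+1$, to each level $j\le R$. We obtain stable matchings $N_j$ of regret $R$ with $T_j(N_j)\le2T_j^*$. Put $c=\sqrt{2n}$. Let $j\le R$ be the least index with $T_j(N_j)\le c$, and output $M=N_j$. If there is no such index, put $j=R+1$ and output $M=N_R$.

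For $i>R$ we have $T_i(M)=0$. For $j\le i\le R$ we have $T_i(M)\le T_j(M)\le c\le c\,T_i^*$. For $i<j$ we have $T_i^*\ge T_i(N_i)/2>c/2$, and so $T_i(M)\le n=c^2/2\le c\,T_i^*$.

(b) Every stable matching $M$ satisfies the bound for $j\le2$. Indeed, $T_1(M)=|A^*|=T_1^*$. Next, let $M^*$ be generous, and suppose that $a$ gets their first choice in $M^*$ but not in $M$. By Lemma~\ref{lem:opposite}, $M^*(a)$ is better off in $M$ than in $M^*$, and so is counted by $T_2^*$. There are therefore at most $T_2^*$ such agents $a$, which gives $T_2(M)\le2T_2^*$. If $R\le2$, any stable matching of regret $R$ now suffices, so assume $R\ge3$.

Give each demand of level $j$ the weight $(2n+1)^j$. The weight of $C(M)$ is $\sum_jT_j(M)(2n+1)^j$. Since $T_j(M)\le n$, minimising it means minimising $\langle T_n(M),\dots,T_1(M)\rangle$ lexicographically, which is the same as minimising the reverse profile. As the weights are positive, every minimum-weight cover has the form $C(M^*)$ with $M^*$ generous.

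Lemma~\ref{lem:nt} therefore gives a cover $C$ that contains $C(M^*)$ for some generous $M^*$ and has weight at most
\[\sum_{j\le R}2T_j^*(2n+1)^j<(2T_R^*+1)(2n+1)^R\le(2n+1)^{R+1}.\]
So $C$ has no demand of level above $R$, and at most $2T_R^*$ demands of level $R$.

Let $Z$ be the set of demands outside $C$. The matching $M^*$ meets $Z$. Applying Claim~\ref{cl:level} to $Z$ and the level $R-1$, we obtain a stable matching $M$ with $C(M)\subseteq C$ and $T_{R-1}(M)\le2T_{R-1}^*$. The inclusion gives the bound for all $j\ge R$.
\end{proof}

Lowering the factor 2 would improve the approximation of vertex cover, even for lists of length at most 3. Let $G$ have $m$ vertices and minimum vertex cover size $\gamma\ge1$. Take its cycle instance with all $\ell_u=m^3$ and all $r_u^i=3$. Then $m^3|C|\le T_3(M_C)\le m^3|C|+m^2$, so a $c$-approximation yields a cover of size at most $c(1+1/m)\gamma$. Constant factors below 2 for vertex cover are NP-hard under the Unique Games Conjecture \cite{KR}, and a recent preprint \cite{OpenAI} states this without the conjecture. None of our theorems depends on either result.

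\section{Conclusions and future work}\label{sec:future}

Assuming $\mathrm P\ne\mathrm{NP}$, we have found the best exponent of $n$ in the approximation ratio, in the sense of Definition~\ref{def:approx}, for every bound on the list length. For FC-SRI, BSP-SRI and rank-maximal SRI it is 0 up to length 2, it is $1/2$ at length 3, and it is 1 from length 4 on. For generous SRI it is 0 up to length 4, and $1/2$ from length 5 on.

Our bounds leave factors of $n^{o(1)}$ undetermined. We have also not optimised the base 16 in Theorem~\ref{thm:fpt}. In the bound on the number of stable matchings it cannot be lowered below $\sqrt2$, as the cycle instance of an edgeless graph with $\ell_u=r_u^i=2$ shows. What is the correct base?

Finally, the proof of Theorem~\ref{thm:w1} uses unattainable first choices, unlike that of Theorem~\ref{thm:fchard}. Is BSP-SRI fixed-parameter tractable with respect to the number of agents who get their best stable partner?

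\end{document}
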